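# A Sharp Dimension Bound for Infinite-Time Relaxation of Lipschitz Control Systems, with Applications to Uniform Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingalls, Sontag and Wang proved that a relaxed trajectory of a locally Lipschitz inclusion can be approximated on an infinite interval by an ordinary trajectory with a nearby initial value. We determine how small the set of such initial values can be, for locally Lipschitz control systems with compact control sets. In a separable Banach space, this set has positive two-dimensional Hausdorff measure whenever the original initial value cannot be kept. Dimension two is optimal: in every $\mathbb R^n$, $n\ge3$, there is a $C^1$ time-varying system with two control values for which the ordinary trajectories in a tube start on countably many surfaces, while the relaxed ones start from a set of positive volume. For $C^\infty$ systems, countably many three-dimensional affine subspaces can correspond to an open set. As an application, in each dimension at least five we construct a smooth switched system whose origin attracts all trajectories starting outside a four-dimensional set, although the time of attraction is unbounded at every point of an open set.

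## 1 Introduction

A system driven by a disturbance $u$ with values in a compact set $U$ gives rise to the inclusion

$$\dot x(t)\in F(t,x(t)),\qquad F(t,x)=\{f(t,x,u):u\in U\},\tag{1.1}$$

where $f$ is continuous and locally Lipschitz in $x$. Limits of its trajectories solve the relaxed inclusion

$$\dot x(t)\in\operatorname{clco}F(t,x(t)).\tag{1.2}$$

On a compact interval, the Filippov–Ważewski theorem (see [1]) approximates each solution of (1.2) by solutions of (1.1) with the same initial value.

Ingalls, Sontag and Wang obtained approximations on $[0,\infty)$, first in finite dimensions [4] and then in Banach spaces [5], by letting the initial value move. Fix a tube around a relaxed trajectory, and let $I$ and $I_{\rm co}$ be the sets of initial values of the ordinary and relaxed trajectories that remain in it. Their theorem says that $I$ is dense in $I_{\rm co}$, and their examples show that the two sets can differ. In those examples $I$ still has interior points. This leaves open whether density can be strengthened to a statement about interior, measure or dimension.

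We show that the dimension which can be guaranteed is exactly two. If $I$ is null for two-dimensional Hausdorff measure, then $I=I_{\rm co}$ (Theorem 3.1). On the other hand, for every $n\ge3$ there is a $C^1$ time-varying system in $\mathbb R^n$ for which $I$ is two-dimensional and $I_{\rm co}$ has positive Lebesgue measure (Theorem 4.2). There is also a $C^\infty$ one for which $I$ is at most three-dimensional and $I_{\rm co}$ has interior (Theorem 4.1). Section 5 draws the consequences for the uniformity results of [5].

Earlier comparisons of ordinary and relaxed reachable sets use additional structure, such as Lie rank conditions [7] or a concavity condition [2]. Theorem 3.1 uses none. Its winding number argument is related to those for maps that factor through trees [10, 11]. Our examples detect chattering by integrating a square, as in [4, 5]. The idea of filling a large set with the ends of a tree comes from counterexamples to Sard's theorem, notably those of Kaufman [6] and Kupka [8]. Kupka's map has recently been realized inside a sub-Riemannian endpoint map [9]. The additional task here is to make the ends accessible to relaxed controls and inaccessible to every measurable ordinary control.

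## 2 Preliminaries

Let $X$ be a separable Banach space and $U$ a compact metric space. Throughout we assume:

**(H)** The map $f:[0,\infty)\times X\times U\to X$ is continuous. For each $M>0$ there is $L\ge1$ such that, for $t\le M$ and $|x|\le M$, it is bounded by $L$ and is $L$-Lipschitz in $x$.

Solutions are indefinite Bochner integrals satisfying the inclusion almost everywhere. We call those of (1.1) *ordinary* and those of (1.2) *relaxed*. By Filippov's selection lemma, every ordinary solution is generated by a measurable control. We write $\mathcal H^2$ for two-dimensional Hausdorff outer measure.

**Definition 2.1** Let $z$ be a relaxed solution on $[0,\infty)$, and let $r:[0,\infty)\to(0,\infty)$ be continuous. The set $I(z,r)$ consists of the initial values of ordinary solutions $x$ on $[0,\infty)$ such that

$$|x(t)-z(t)|<r(t)\qquad\forall\,t\ge0.$$

The set $I_{\rm co}(z,r)$ is defined in the same way with relaxed solutions.

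Hypothesis (H) implies the hypotheses of [5, Theorem 3.1], which gives the following.

**Theorem 2.2** (Ingalls–Sontag–Wang) *For all $z$ and $r$ as above, there is an ordinary solution $\gamma$ on $[0,\infty)$ with $|\gamma(t)-z(t)|\le r(t)$ for all $t\ge0$.*

## 3 Initial Values of Approximating Trajectories

**Theorem 3.1** *Assume (H), and let $z$ and $r$ be as in Definition 2.1. If $\mathcal H^2(I(z,r))=0$, then $I(z,r)=I_{\rm co}(z,r)$.*

*Proof.* It suffices to prove that $z(0)\in I(z,r)$. Indeed, for any other relaxed solution $\tilde z$ in the tube, the result can then be applied to $\tilde z$ and $\tilde r=r-|\tilde z-z|$, because $I(\tilde z,\tilde r)\subset I(z,r)$.

A *bridge* over a compact interval is an ordinary solution on that interval which lies in the tube and agrees with $z$ at both ends. Let $D$ be the set of times $s>0$ at which $z$ is differentiable and

$$\dot z(s)\in\operatorname{clco}F(s,z(s))\setminus F(s,z(s)).$$

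We claim that for each $s\in D$ there is a bridge over $[s,s+h]$ for all small $h>0$.

The claim implies the theorem. By Vitali's covering theorem, countably many disjoint intervals of length at most one, each carrying a bridge, cover almost all of $D$. On each of them replace $\dot z$ by the velocity of the bridge. The new velocity is locally bounded by (H), and its integral over each of these intervals is unchanged. Its primitive starting at $z(0)$ therefore agrees with the bridges on the intervals and with $z$ elsewhere. This is an ordinary solution in the tube.

To prove the claim, fix $s\in D$ and put $v=\dot z(s)$. There are $u_\pm\in U$ and $\ell\in X^*$ such that the vectors $a_\pm=f(s,z(s),u_\pm)$ satisfy

$$\ell(a_+-v)>0>\ell(a_--v).$$

If $F(s,z(s))-v$ contains two independent vectors, this follows from the Hahn–Banach theorem. Otherwise this compact set lies on a line through $0$, omits $0$, and has $0$ in its convex hull. It then has points on both sides of $0$, and any $\ell$ not vanishing on the line will do.

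Let $\mu=\min\{1,\min_{[0,s+1]}r\}$, and take $L$ from (H) for $M=s+2+\max_{[0,s+1]}|z|$. Consider $h$ so small that

$$4Lh\,e^{Ls}<\mu/2.\tag{3.3}$$

Let $\Delta=\{(\tau_1,\tau_2):s\le\tau_1\le\tau_2\le s+h\}$. For a continuous curve $y$ with $|y-z|\le h$ on $[s,s+h]$, define $T_y:\Delta\to X$ as follows. Start from $y(\tau_2)$ at time $\tau_2$, solve backward with control $u_-$ to time $\tau_1$, and continue backward with control $u_+$ to time $s$. The resulting state is $T_y(\tau_1,\tau_2)$.

At each time $t$ these arcs are within $h+2Lh\le3Lh$ of $z(t)$, so they exist and lie in the tube. By Gronwall's inequality, $T_y$ is continuous and depends continuously on $y$ in the uniform norm.

As $\tau\downarrow s$,

$$\begin{aligned}T_z(s,\tau)&=z(s)+(\tau-s)(v-a_-)+o(\tau-s),\\ T_z(\tau,\tau)&=z(s)+(\tau-s)(v-a_+)+o(\tau-s).\end{aligned}$$

Hence, for all sufficiently small $h$,

$$\ell\big(T_z(s,\tau)-z(s)\big)>0>\ell\big(T_z(\tau,\tau)-z(s)\big)\qquad\forall\,\tau\in(s,s+h].\tag{3.4}$$

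Fix such an $h$, and let $\Sigma=\{T_z(\tau,s+h):s\le\tau\le s+h\}$. If $z(s)\in\Sigma$, the corresponding arc is a bridge. Suppose instead that $\rho=d(z(s),\Sigma)>0$, and define the Lipschitz map

$$\pi:X\to\mathbb R^2,\qquad\pi(x)=\big(\ell(x-z(s)),\,d(x,\Sigma)\big).$$

The map $\pi\circ T_z$ sends the vertex $(s,s)$ to $(0,\rho)$. By (3.4), it sends the remaining points of the two adjacent edges into the open right and left half-planes, respectively. It sends the third edge into the horizontal axis. Straightening the images of the three edges by linear homotopies never meets $(0,\rho/2)$, and produces a triangle with that point in its interior. Thus $\pi\circ T_z|_{\partial\Delta}$ has winding number $\pm1$ about $(0,\rho/2)$.

For every $y$ sufficiently close to $z$, it follows that $\pi(T_y(\Delta))$ contains a disc, and so $\mathcal H^2(T_y(\Delta))>0$. By Theorem 2.2 we may take for $y$ an ordinary solution $\gamma$ that also satisfies $|\gamma-z|\le\min\{h,r/2\}$ on $[0,\infty)$.

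For $\zeta=T_\gamma(\tau_1,\tau_2)$, let $x_\zeta$ be the backward solution on $[0,s]$ with $x_\zeta(s)=\zeta$ and with the control of $\gamma$. Since $|\zeta-\gamma(s)|\le4Lh$, Gronwall's inequality and (3.3) show that $x_\zeta$ exists and stays within $\mu/2$ of $\gamma$. Continue it with $u_+$ until $\tau_1$, with $u_-$ until $\tau_2$, and along $\gamma$ afterwards. This gives an ordinary solution in the tube, so $x_\zeta(0)\in I(z,r)$. Moreover,

$$|\zeta-\zeta'|\le e^{Ls}|x_\zeta(0)-x_{\zeta'}(0)|.$$

Thus $T_\gamma(\Delta)$ is a Lipschitz image of a subset of $I(z,r)$, contradicting $\mathcal H^2(I(z,r))=0$. ∎

## 4 Two Examples

In this section $X=\mathbb R^n$ with $n\ge3$, and $U=\{-1,1\}$. We use maximum norms. In both examples the control multiplies a vector that depends only on time.

**Theorem 4.1** *There are a $C^\infty$ time-varying system (1.1) and a bounded relaxed solution $z$ such that, for every bounded continuous $r>0$:*

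- *$I(z,r)$ lies in a countable union of three-dimensional affine subspaces;*
- *$I_{\rm co}(z,r)$ is a neighbourhood of $z(0)$.*

**Theorem 4.2** *There are a $C^1$ time-varying system (1.1) and a bounded relaxed solution $z$ such that, for every bounded continuous $r>0$:*

- *$I(z,r)$ lies in a countable union of smooth two-dimensional surfaces;*
- *$I_{\rm co}(z,r)$ contains a Borel set of positive $n$-dimensional Lebesgue measure.*

By Theorems 3.1 and 4.2, the least possible Hausdorff dimension of $I$, among systems satisfying (H) for which $I_{\rm co}$ has positive volume, is two for every $n\ge3$. We do not know whether three is the least possible dimension when $I_{\rm co}$ has interior.

### 4.1 A common scheme

Write $x=(p,w,q)\in\mathbb R\times\mathbb R\times\mathbb R^m$, where $m=n-2$. Fix a smooth $\beta\ge0$ with integral one and support in $(0,1)$. For $k\ge1$, call the interval $[2-\frac1k,2-\frac1{k+1}]$ *stage $k$*. Let $\beta_{k,1},\beta_{k,2},\beta_{k,3}$ be the rescalings of $\beta$, with integral one, to its three consecutive thirds. Their derivatives of order $j\ge0$ are $O(k^{2j+2})$.

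Put $\rho_k=\exp(-k^{1/4})$ for $k\ge0$. On $[0,4]$ consider the system

$$\begin{aligned}\dot p&=\Big(\beta(t)+\sum_k2\rho_{k-1}\beta_{k,1}(t)+\beta(t-2)\Big)u,\\ \dot w&=-\beta(t)p^2+\sum_k\beta_{k,2}(t)V_k(p,w)+\epsilon\,\beta(t-3)u,\\ \dot q&=\sum_k\beta_{k,3}(t)Q_k(p,w,q),\end{aligned}\qquad x(0)=0.\tag{4.5}$$

The number $\epsilon\in\{0,1\}$ and the smooth maps $V_k,Q_k$ will be chosen below. In each stage $p$ moves first, then $w$, then $q$.

The terms of each series have disjoint supports in time. Consequently the right side of (4.5) is $C^\infty$ if each $C^j$ norm of $V_k$ and $Q_k$ decays faster than every power of $k$. It is $C^1$ if

$$k^4(\|V_k\|_\infty+\|Q_k\|_\infty)+k^2(\|DV_k\|_\infty+\|DQ_k\|_\infty)\to0.\tag{4.6}$$

In either case, the solutions with $|u|\le1$ exist on $[0,4]$ and are uniformly bounded.

For an ordinary control,

$$\sigma:=-w(1)=\int_0^1\beta p^2\,dt>0,\tag{4.7}$$

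because $|\dot p|=\beta$ almost everywhere on $[0,1]$. The relaxed control $u=0$ gives $x(1)=0$. After that, a constant relaxed control in each stage $k$ can move $p$ to any prescribed point of $[-\rho_k,\rho_k]$. Every such sequence of choices gives $p(2)=0$.

Denote the right side of (4.5) by $g(t,x,u)$. It vanishes near $t=0$ and $t=4$. Define

$$f(t,x,u)=\begin{cases}-g(4-t,x,u),&0\le t\le4,\\ \lambda(t)x,&t\ge4,\end{cases}\tag{4.8}$$

where $\lambda$ is smooth, zero for $t\le4$, and one for $t\ge5$. An ordinary or relaxed solution for (4.8) is bounded exactly when it vanishes at time $4$. Thus the bounded solutions are the time reversals of the solutions of (4.5), continued by zero.

For each theorem it therefore suffices to do two things. We must locate the endpoints $x(4)$ of all ordinary solutions of (4.5). We must also find a relaxed solution $z^*$ of (4.5) such that the relaxed solutions in any uniform neighbourhood of $z^*$ have the required set of endpoints.

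Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. We will use the following property:

$$\chi(2(a-i))\ne0,\ i\in\mathbb Z\quad\Longrightarrow\quad\chi(a-i)=1\ \text{ and }\ \chi(a-j)=0\ \text{ for all integers }j\ne i.\tag{4.9}$$

### 4.2 Proof of Theorem 4.1

Each stage will write one ternary digit of $q$. An ambiguous choice of digit lowers $w$ enough to disable all further writing.

Take $\epsilon=1$ and $s_k=e^{-\sqrt k}$. For $k=m(j-1)+l$ with $1\le l\le m$, put $d_k=3^{-j}e_l$, where $e_1,\dots,e_m$ is the standard basis. Choose a smooth $\varphi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$, and set

$$\begin{aligned}V_k&=-s_k\Big(1-\sum_{i=-1}^1\chi\big(2(p/\rho_k-i)\big)\Big),\\ Q_k&=\varphi\Big(\frac{w+s_k}{s_k-s_{k+1}}\Big)\sum_{i=-1}^1 i\,\chi(p/\rho_k-i)\,d_k.\end{aligned}$$

Their $C^j$ norms are at most constant multiples of

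$$s_k\rho_k^{-j}\qquad\text{and}\qquad3^{-k/m}\rho_k^{-j}(s_k-s_{k+1})^{-j}.$$

Since $s_k-s_{k+1}\ge s_{k+1}/(2\sqrt{k+1})$, both decay faster than every power of $k$. The system is therefore $C^\infty$.

Consider an ordinary solution, and let $w_k$ be the value of $w$ in the last third of stage $k$. The sequence $w_k$ is nonincreasing and at most $-\sigma$. Call stage $k$ *active* if $w_k>-s_k$. The variable $q$ moves only in active stages, and by (4.7) there are finitely many of them.

In an active stage $k$, the variable $w$ falls by less than $s_k$. By (4.9), the sum in $Q_k$ then equals $i_kd_k$ for some $i_k\in\{-1,0,1\}$. Also, for $j<k$ we have $w_j\ge w_k>-s_k\ge-s_{j+1}$. Every earlier stage is therefore active, with its factor $\varphi$ equal to one. Hence $q$ stays on the line

$$i_1d_1+\dots+i_{k-1}d_{k-1}+\mathbb Rd_k$$

throughout stage $k$. Let $\mathcal L$ be the union of the countably many lines of this form. Every ordinary solution satisfies

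$$x(t)\in\mathbb R^2\times\mathcal L\qquad\forall\,t\in[0,4].\tag{4.10}$$

Now choose arbitrary digits $i_k\in\{-1,0,1\}$. Use $u=0$ on $[0,1]$, and move $p$ to $i_k\rho_k$ in stage $k$. Then $w$ remains zero and $x(2)=(0,0,\sum_k i_kd_k)$. Sequences with $i_k=0$ for $k\le mj$ give every point of the cube $|q|\le3^{-j}/2$, and their trajectories tend uniformly to zero as $j\to\infty$. Small constant controls on $[2,3]$ and $[3,4]$ then give any sufficiently small values of $p$ and $w$. This proves the theorem with $z^*=0$. ∎

### 4.3 Proof of Theorem 4.2

Take $\epsilon=0$. The pair $(w,q)$ will move on a tree whose branches advance in $w$ and spread in $q$. To obtain positive volume, branches must end at many different values of $w$, so that long branches pass among the ends of short ones. We make the longer branches so sparse that the motion of $q$ can be switched off near them with little loss of volume.

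Fix a large integer $k_0$. Put $V_k=0$ and $Q_k=0$ for $k<k_0$, and let

$$S_k=2^{-k^8}.$$

**Blocks, rows and lattices.** For each level $k\ge k_0$ we define open intervals called *blocks*, each containing open intervals called *rows*. A row of level $k$ has the form $R=(w_R,w_R+S_k)$ and carries a lattice $\Lambda_R=A_R\mathbb Z^m$. Each block $\Gamma$ and each row $R$ also carries a closed set $Z_\Gamma$, respectively $Z_R$, in $\mathbb R^m$.

At level $k_0$ there is one block $\Gamma=\mathbb R$ and one row $R=(0,S_{k_0})$, with $A_R=S_{k_0}^2$ and $Z_\Gamma=Z_R=\emptyset$. The distance to the empty set is taken to be infinite.

Let $R$ be a row of level $k$, and put $K=k+1$. Starting from its left end, cut $R$ into as many *slots* of length $(K^6+2K^3+2)S_K$ as fit. Removing a length $S_K$ from each end of a slot gives a block $\Gamma'$ of level $K$. Remove a further length $K^3S_K$ from each end, and divide the remainder into $K^6$ rows of level $K$. For $k_0$ large, the new rows cover all but a proportion at most $4K^{-3}$ of $R$.

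If $R'$ is the $l$-th row of $\Gamma'$ from the left, define

$$\begin{aligned}A_{R'}&=A_R\,(S_K/S_k)^2\,K^{-6(K^6+1-l)},\\ Z_{\Gamma'}&=\{q:d(q,Z_R)\le2k^3A_R\}\cup\Lambda_R,\\ Z_{R'}&=Z_{\Gamma'}\cup K^6\Lambda_{R'}.\end{aligned}\tag{4.11}$$

By induction $A_{R'}\le S_K^2$. The choice of meshes gives

$$\Lambda_R\subset K^6\Lambda_{R'},\qquad\Lambda_{R''}\subset K^6\Lambda_{R'}\ \text{ for each row }R''\text{ of }\Gamma'\text{ to the right of }R'.\tag{4.12}$$

**The vector fields.** An *option* for a row $R$ of level $k$ is a pair $(R',y)$, where $R'\subset R$ is a row of level $k+1$ and $y\in\Lambda_{R'}\cap[0,A_R)^m$. After translating $R'$ by $-w_R$ and dividing $y$ by $A_R$, the list of options is the same for all rows of level $k$. Number the options accordingly as $(R^i,y_{R,i})$, $1\le i\le N_k$. Then

$$v_i=w_{R^i}-w_R\in(0,S_k)$$

depends only on $k$ and $i$. By (4.11), $N_k\le2^{O(k^7)}$. Put $\delta_k=\rho_k/N_k$.

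Choose smooth functions with values in $[0,1]$ as follows, where $C$ depends only on $m$.

- The function $\psi_k(w)$ vanishes outside the blocks of level $k$, equals one on the closures of their rows, and satisfies $|\psi_k'|\le C/(k^3S_k)$. Take $\psi_{k_0}=1$.
- The function $\theta_{R,i}(w)$ equals one on the block of level $k+1$ containing $R^i$, is supported in the interior of the corresponding slot, and satisfies $|\theta_{R,i}'|\le C/S_{k+1}$.
- The function $\eta_R(q)$ vanishes on $Z_R$, equals one where $d(q,Z_R)\ge k^3A_R$, and satisfies $|D\eta_R|\le C/(k^3A_R)$. It is obtained by mollifying a cutoff of the distance.

With $R$ ranging over the rows of level $k$, set

$$\begin{aligned}V_k&=\psi_k(w)\sum_{i=1}^{N_k}v_i\,\chi\big(2(p/\delta_k-i)\big),\\ Q_k&=\sum_{i=1}^{N_k}\chi(p/\delta_k-i)\sum_R\theta_{R,i}(w)\,\eta_R(q)\,y_{R,i}.\end{aligned}$$

The terms have disjoint supports. We obtain $|V_k|\le S_k$, $|Q_k|\le S_k^2$, and

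$$|\partial_wV_k|+|D_qQ_k|=O(k^{-3}).$$

The other first derivatives are $O(S_k/\delta_k+S_k^2/S_{k+1})$, which is at most $2^{-k^8+O(k^7)}$. Thus (4.6) holds, and the system is $C^1$.

**Ordinary solutions.** Fix an ordinary solution, with $\sigma$ as in (4.7). Let $(w,q)$ and $(w',q')$ be its values at the beginning and end of stage $k\ge k_0$. If $w'\ne w$, exactly one term of $V_k$, say the $i$-th, was nonzero, and we say that $i$ is *selected*. In that case $w<w'\le w+v_i$. By (4.9), the field acting on $q$ is then

$$\sum_R\theta_{R,i}(w')\,\eta_R(\cdot)\,y_{R,i}.\tag{4.13}$$

We prove the following by induction.

$(P_k)$ *If $w$ belongs to a block $\Gamma$ of level $k$ and $q\notin Z_\Gamma$, then $\Gamma$ has a row $R$ with $q\in\Lambda_R$ and $w\le w_R-\sigma$.*

At level $k_0$ this holds because $(w,q)=(-\sigma,0)$. Assume $(P_k)$. We first deduce:

$(P_k')$ *If $w'$ belongs to a row $R$ of level $k$ and $q\notin Z_R$, then some $i$ is selected, $q\in\Lambda_R$, and $w'\le w_R+v_i-\sigma$.*

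Let $\Gamma$ be the block of $R$. Since $\psi_k$ vanishes outside the blocks, $w\in\Gamma$. Since $Z_\Gamma\subset Z_R$, property $(P_k)$ supplies a row $\tilde R$ of $\Gamma$ with $q\in\Lambda_{\tilde R}$ and $w\le w_{\tilde R}-\sigma$. If $\tilde R$ were to the right of $R$, then (4.11) and (4.12) would give $q\in Z_R$. If it were to the left, then $w'<w+S_k\le w_R$. Both are impossible, so $\tilde R=R$. In particular $w<w_R<w'$, and $(P_k')$ follows.

To prove $(P_{k+1})$, suppose that $w'$ lies in a block $\Gamma'$ of level $k+1$, inside the row $R$ of level $k$, and that $q'\notin Z_{\Gamma'}$. During the stage, the $q$-component moves a distance at most $A_R$, and it ends at distance greater than $2k^3A_R$ from $Z_R$. Thus $\eta_R=1$ along its path. By $(P_k')$, some $i$ is selected and

$$q\in\Lambda_R,\qquad w'\le w_{R^i}-\sigma,\qquad q'=q+\theta_{R,i}(w')y_{R,i}.$$

If $R^i\not\subset\Gamma'$, then $q'=q\in\Lambda_R\subset Z_{\Gamma'}$, a contradiction. Hence $R^i$ is a row of $\Gamma'$ and $q'=q+y_{R,i}\in\Lambda_{R^i}$. This completes the induction.

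The $q$-component can move in stage $k$ only under the hypotheses of $(P_k')$. In that case $w_R<w'\le w_R+v_i-\sigma$, so $\sigma<S_k$. It therefore moves in only finitely many stages, and each time by one of the fields (4.13).

Let $H_{k,i}(w',\cdot)$ be the time-one map of (4.13). Define finite families of smooth functions $\mathbb R\to\mathbb R^m$ by $\mathcal G_{k_0}=\{0\}$ and

$$\mathcal G_{k+1}=\mathcal G_k\cup\{w\mapsto H_{k,i}(w,G(w)):G\in\mathcal G_k,\ 1\le i\le N_k\}.$$

Each $\theta_{R,i}$ is constant on every block of level $k+1$, and the blocks are nested. By induction, each $G\in\mathcal G_k$ is constant on every block of level at least $k$. Its graph is therefore preserved by the motion of $w$ in stage $k$ and in all later stages.

It follows that, at the beginning of stage $k$, the pair $(w,q)$ lies on the graph of a member of $\mathcal G_k$. After the last motion of $q$, it stays on one such graph, and by continuity it is there at time $2$. Only $p$ moves afterwards. Hence $x(4)$ lies on one of the countably many smooth surfaces

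$$\{(p,w,G(w)):(p,w)\in\mathbb R^2\},\qquad G\in\bigcup_k\mathcal G_k.$$

**Relaxed solutions.** Let $W$ be the set of numbers that lie in a row of every level. Its measure is at least $S_{k_0}\prod_{k>k_0}(1-4k^{-3})>0$. For $w\in W$, let $R_k$ be its row of level $k$, and write $A_k=A_{R_k}$ and $Z_k=Z_{R_k}$. Define the Borel set

$$E=\{(w,q):w\in W,\ q\in[0,A_{k_0})^m,\ d(q,Z_k)>2k^3A_k\ \ \forall\,k\ge k_0\}.$$

Fix $w\in W$. By (4.11) and (4.12),

$$Z_{k+1}=\{q:d(q,Z_k)\le2k^3A_k\}\cup(k+1)^6A_{k+1}\mathbb Z^m.$$

So for each excluded $q$ in the cube there is $j>k_0$ such that

$$d(q,j^6A_j\mathbb Z^m)\le\sum_{k\ge j}2k^3A_k\le4j^3A_j.$$

Since $A_{k_0}$ is an integer multiple of $j^6A_j$, the excluded proportion of the cube is at most $\sum_{j>k_0}(8j^{-3})^m<1/2$. By Fubini's theorem, $E$ has positive measure.

Given $(w,q)\in E$, put $q_k=A_k\lfloor q/A_k\rfloor$, with integer parts taken coordinatewise. Then $q_{k_0}=0$, and $(R_{k+1},q_{k+1}-q_k)$ is an option for $R_k$, say number $i_k$. Use $u=0$ before stage $k_0$, and move $p$ to $i_k\delta_k$ in each stage $k\ge k_0$.

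Stage $k$ then carries $(w_{R_k},q_k)$ to $(w_{R_{k+1}},q_{k+1})$. Indeed, $\psi_k=1$ on $\overline{R_k}$ and $\theta_{R_k,i_k}(w_{R_{k+1}})=1$. Also $\eta_{R_k}=1$ on the segment from $q_k$ to $q_{k+1}$, because that segment lies within $A_k$ of $q$. Consequently $x(2)=(0,w,q)$. A constant control $c\in[-1,1]$ on $[2,3]$ gives $x(4)=(c,w,q)$.

It remains to choose $z^*$. Call the set of points of $E$ with given $R_k$ and $q_k$ a *cell* of level $k$. There are countably many cells, so some point of $E$ belongs to no null cell. Let $z^*$ be the trajectory constructed for that point, with $c=0$. Trajectories constructed for points of its cell of level $k$ agree with $z^*$ before stage $k$. Afterwards they differ from it by at most $2\rho_{k-1}+S_k+|c|$. Taking $k$ large and $c$ in a small interval gives, in any uniform neighbourhood of $z^*$, a set of endpoints of positive measure. ∎

## 5 Uniform Attraction

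Consider an autonomous system in $\mathbb R^d$ with a continuous output $y=h(x)$. Let $J\subset\Phi$ be a compact and an open subset of the output space. Lemma 5.4 of [5] asserts, for forward complete systems, that if every output starting from a compact set $C$ meets $J$, then the first times at which these outputs meet $\Phi$ are bounded.

As printed, this needs a further hypothesis. Example 4.1 of [5] violates it with $C=\{0\}$, $h(x)=x_1$, $J=\{1\}$ and $\Phi=(\frac12,2)$. Theorem 2.2 yields the conclusion when the hypothesis holds on a neighbourhood of $C$, which is enough for Proposition 5.3 of [5]. Theorem 3.1 gives a different sufficient condition.

**Proposition 5.1** *Let $\dot x=f(x,u)$ in $\mathbb R^d$ satisfy (H) and $|f(x,u)|\le c(1+|x|)$. Let $N$ be the set of initial values of solutions whose output never meets $J$. If $\mathcal H^2(N)=0$, then for every compact $C$ disjoint from $N$, the first times at which outputs starting from $C$ meet $\Phi$ are bounded.*

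*Proof.* Otherwise there are solutions starting in $C$ whose outputs avoid $\Phi$ on arbitrarily long initial intervals. By the growth bound and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit $z$ is a relaxed solution (see [1]) with $z(0)\in C$ and $h(z(t))\notin\Phi$ for all $t$. The function $r(t)=\min\{1,d(z(t),h^{-1}(J))\}$ is positive and continuous, and $I(z,r)\subset N$. Theorem 3.1 gives $z(0)\in N$, a contradiction. ∎

The distinction between attraction under every disturbance and uniform attraction also arises in the study of robust domains of attraction [3]. The next result shows that a Lebesgue null set $N$ does not suffice in Proposition 5.1. Nor does any lower bound on the codimension of $N$ that is independent of $d$.

**Theorem 5.2** *For every $d\ge5$ there are $C^\infty$ vector fields $g_+,g_-$ on $\mathbb R^d$, equal to $-\xi$ outside a compact subset of $\mathbb R^d\setminus\{0\}$, such that the inclusion $\dot\xi\in\{g_+(\xi),g_-(\xi)\}$ has the following properties.*

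*(a) Every solution starting outside a certain countable union of four-dimensional linear subspaces tends to zero.*

*(b) There is a nonempty open set $\Omega$ such that, for every $\xi_0\in\Omega$ and every $T>0$, some solution starting at $\xi_0$ satisfies $|\xi(t)|>e^{-6}$ on $[0,T]$.*

*Proof.* Take the system (4.8) of Theorem 4.1 with $n=d-1$. Let $\omega$ be a smooth compactly supported function that equals one on a ball containing all relaxed solutions of (4.5). Put $\tilde f_\pm(\theta,x)=\omega(x)f(\theta,x,\pm1)$ for $0\le\theta\le4$, and zero otherwise. These maps are smooth and compactly supported.

The diffeomorphism $\Psi(\theta,x)=e^{-\theta}(1,x)$ maps $\mathbb R\times\mathbb R^n$ onto $\{\xi_1>0\}$ and carries the field $(1,0)$ to $-\xi$. Transport the fields $(1,\tilde f_\pm)$ by $\Psi$, and extend them by $-\xi$ to $\mathbb R^d$. Multiply both by a smooth nonnegative function that vanishes only at $\xi^*=\Psi(5,0)$ and equals one outside a small ball with closure in $\{0<\xi_1<e^{-4}\}$. This defines $g_\pm$.

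Solutions with $\xi_1(0)\le0$ tend to zero. Every other solution reaches $\{\theta\ge4\}$ and then moves radially inward. It tends to zero unless it is stopped by $\xi^*$, which requires $x=0$ in that region. By time reversal and (4.10), the initial value of such a solution lies in

$$\{e^{-\theta}(1,x):\theta\in\mathbb R,\ x\in\mathbb R^2\times\mathcal L\}.$$

Each line of $\mathcal L$ contributes a subset of a four-dimensional linear subspace. This proves (a).

Let $O$ be an open neighbourhood of zero consisting of endpoints of relaxed solutions of (4.5), and put $\Omega=\Psi((-\infty,0)\times O)$. From every point of $\Omega$ a relaxed solution reaches $\Psi(4,0)$ and then approaches $\xi^*$. It satisfies $\xi_1(t)>e^{-5}$ for all $t\ge0$. The Filippov–Ważewski theorem on $[0,T]$ now gives (b). ∎
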